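# Smoothed Quantile Matrix Factorization: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile Matrix Factorization (QMF) estimates a low-rank matrix under the check loss. Liu et al. (2023) smooth this loss and minimize it by alternating momentum steps. Their main theorem asserts linear convergence, under the restricted isometry property (RIP), from every point within a prescribed radius of the true factors. We show that this theorem is false as stated, even for noiseless data and an exact isometry. We then give a short, self-contained proof of a corrected theorem for the same algorithm. Under rank-2r RIP, with small steps and with small noise and smoothing bias, the iterates converge linearly from an explicit radius, up to an error that vanishes with the noise and bias. The original radius is retained for every quantile level and smoothing parameter if the measurements also satisfy an $L_1$-type lower bound and the regularization weight is suitably tuned. We do not obtain an accelerated rate.

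## 1 INTRODUCTION

Matrix factorization recovers a low-rank matrix from linear measurements by optimizing over two thin factors. For the $L_2$ loss, local linear convergence under RIP is well understood (Tu et al., 2016). For skewed or heavy-tailed observations the check loss of quantile regression is often preferable, but it is not differentiable.

Liu et al. (2023) address this with Nesterov-smoothed QMF (NsQMF). Their main result, Theorem 6.2 of that paper, claims a linear rate for an alternating momentum method under RIP alone. The version available to us contains no proof. A proof at full strength is impossible, because the statement is false. Our contributions are as follows.

First, we give a noiseless $2\times2$ instance that satisfies the hypotheses and on which the algorithm never moves. It works for every quantile level, regularization weight, step size and momentum.

Second, we prove a corrected theorem. It assumes rank-$2r$ RIP in place of rank-$6r$ RIP, and it requires the steps, the noise and the smoothing bias to be small. Its radius is smaller in general. It equals the original radius under an additional lower bound, which Gaussian measurements satisfy, together with a tuned regularization weight.

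Third, the proof is short. We write the whole objective, regularizer included, as a convex function of one quadratic map. One identity for this map and one use of convexity give the key inequality. For least squares, the same argument reproves the local contraction of Procrustes Flow (with one common step size) under weaker RIP and with better constants.

## 2 RELATED WORK

The closest proved result is Theorem 3.3 of Tu et al. (2016) on least squares, which has the same radius and RIP constant as the NsQMF statement. Its proof lifts the problem to the positive semidefinite case. It establishes the regularity condition of Candès et al. (2015) for an idealized objective, then transfers it by RIP inner-product estimates. We also prove a regularity condition, but need neither the lifting nor the transfer. Bi et al. (2022) and Cui & Xu (2026) treat general smooth losses under restricted curvature assumptions. The smoothed check loss has no curvature outside a short interval.

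Li et al. (2020) and Charisopoulos et al. (2021) analyze non-smooth losses under $L_1/L_2$ versions of RIP. We take from them the convex-composite viewpoint and the use of an $L_1$-type lower bound. Shen et al. (2022) study a Riemannian subgradient method for the check loss.

Several other ingredients have precedents. Expanding the quadratic map along the error direction is central to Ge et al. (2017). Lemma 7.1 is a local, rectangular relative of Lemma 5.4 of Tu et al. (2016), and it uses the optimality condition for the Procrustes problem (Schönemann, 1966). Zhang et al. (2018) build measurements around a prescribed spurious point for least squares, and our counterexample follows that strategy.

## 3 PROBLEM FORMULATION

Let $X\in\mathbb R^{m\times n}$ have rank $r$ and singular values $\sigma_1\ge\dots\ge\sigma_r>0$. We observe
$$b=\mathcal A(X)+\epsilon\in\mathbb R^p,\qquad \mathcal A(M)_i=\langle A_i,M\rangle .$$
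For $\tau\in(0,1)$ the check loss is $\rho_\tau(x)=(\tau-\frac12)x+\frac12|x|$. Put $\tau_-=\min(\tau,1-\tau)$ and $\tau_+=\max(\tau,1-\tau)$. Unmarked norms are Euclidean or Frobenius.

We collect the factors in $Z=[U\ V]\in\mathbb R^{r\times(m+n)}$. Let $Z^*=[U^*\ V^*]$ be a balanced factorization of $X$, that is,
$$U^{*\top}V^*=X,\qquad U^*U^{*\top}=V^*V^{*\top}.$$
The common Gram matrix has eigenvalues $\sigma_1,\dots,\sigma_r$, so $\sigma_r(U^*)=\sqrt{\sigma_r}$. The error is measured by
$$\operatorname{dist}(Z)=\min_{O^\top O=I_r}\|Z-OZ^*\|.$$

## 4 NESTEROV'S SMOOTHING METHOD FOR QMF

For $\delta>0$, the smoothing of Nesterov (2005) replaces $\rho_\tau$ by
$$\rho_{\delta,\tau}(x)=(\tau-\tfrac12)x+\max_{|u|\le1/2}(ux-\delta u^2).$$
For $\lambda>0$, the NsQMF objective is
$$\frac1p\sum_{i=1}^p\rho_{\delta,\tau}\big(b_i-\langle A_i,U^\top V\rangle\big)+\lambda\|UU^\top-VV^\top\|^2. \tag{4.1}$$
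The smoothed loss is not minimized at zero unless $\tau=\frac12$. To recenter it, define
$$h(x)=\max_{\tau-1\le v\le\tau}(vx-\delta v^2).$$
Substituting $v=u+\tau-\frac12$ gives $\rho_{\delta,\tau}(x)=h(x+(2\tau-1)\delta)-\delta(\tau-\frac12)^2$.

**PROPOSITION 1.** *The function $h$ is convex and 1-Lipschitz, $h'$ is $1/(2\delta)$-Lipschitz, and*
$$\delta h'(x)^2\le h(x)\le x^2/(4\delta).$$
*The upper bound is an equality for $|x|\le2\tau_-\delta$. For $0\le s\le1$, we have $s^2h(x)\le h(sx)\le sh(x)$.*

*Proof.* The function $h$ is a maximum of affine functions. The maximizer $v=h'(x)$ is the projection of $x/(2\delta)$ onto $[\tau-1,\tau]$, so $vx\ge2\delta v^2$. These facts give everything except the last assertion. For that, use $sv$ as a competitor on the left, and convexity with $h(0)=0$ on the right. ∎

We combine the noise and the smoothing bias in
$$\xi=\epsilon+(2\tau-1)\delta\mathbf 1,\qquad \zeta=\|\xi\|_1/p .$$
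For noiseless data, $\zeta=0$ when $\tau=\frac12$. For any other $\tau$, the same holds after subtracting $(2\tau-1)\delta$ from each observation.

With $H(z)=\frac1p\sum_i h(z_i)$, define
$$Q(Z)=\Big(U^\top V,\ \tfrac12(UU^\top-VV^\top)\Big),\qquad \Psi_\xi(M,N)=H(\xi-\mathcal A(M))+4\lambda\|N\|^2 .$$
Up to an additive constant, (4.1) equals
$$F(Z)=\Psi_\xi\big(Q(Z)-Q(Z^*)\big).$$
Here $Q$ is homogeneous quadratic, and $\Psi_\xi$ is convex and nonnegative. Proposition 1 gives
$$|\Psi_\xi-\Psi_0|\le\zeta,\qquad s^2\Psi_0(W)\le\Psi_0(sW)\le s\Psi_0(W)\quad(0\le s\le1). \tag{4.2}$$

## 5 ALGORITHM

Fix a step size $\alpha>0$, a momentum parameter $\gamma\in(-1,1)$ and an integer $K\ge1$.

**ALGORITHM 5.1** (Liu et al., 2023). To obtain $Z_{t+1}$ from $Z_t$, apply the following procedure to $U$ with $V$ fixed, and then to $V$ with the new $U$ fixed.

1. Let $x_0=y_0$ be the current value of the block.
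2. For $k=0,\dots,K-1$, let $g_k$ be the block gradient of $F$ at $x_k$, and set
$$y_{k+1}=x_k-\alpha g_k,\qquad x_{k+1}=(1-\gamma)y_{k+1}+\gamma y_k .$$
3. Replace the block by $x_K$.

The original pseudocode writes both $\gamma_t$ and $\gamma$ in step 2 and leaves $y_0$ unspecified. We take $\gamma_t=\gamma$ and $y_0=x_0$, so that stationary points are fixed points. The original parameter choices are $\alpha=1/(L+4\lambda)$, where $L\ge0$ is a curvature constant, and $\gamma=2\lambda$ or $0.9$.

The increments $q_k=y_k-y_{k-1}$, with $q_0=0$, satisfy $q_{k+1}=-\gamma q_k-\alpha g_k$ and $x_k=y_k-\gamma q_k$. Summing gives
$$x_k=x_0-\alpha\sum_{j<k}c_{k-j}\,g_j,\qquad c_i=\sum_{l=0}^i(-\gamma)^l=\frac{1-(-\gamma)^{i+1}}{1+\gamma}>0. \tag{5.1}$$
We call $a=\alpha(c_1+\dots+c_K)$ the *effective step*.

## 6 OPTIMALITY AND CONVERGENCE

**DEFINITION 1.** *The map $\mathcal A$ has rank-$k$ RIP with constant $\eta$ if $(1-\eta)\|M\|^2\le\|\mathcal A(M)\|^2\le(1+\eta)\|M\|^2$ whenever $\operatorname{rank}M\le k$.*

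The main theorem of Liu et al. (2023) asserts that rank-$6r$ RIP with $\eta<1/25$, together with $\operatorname{dist}(Z_0)\le\frac14\sqrt{\sigma_r}$, implies
$$\operatorname{dist}(Z_t)\le\frac14\left(1-\sqrt{\frac{2\lambda}{L+4\lambda}}\right)^t\sqrt{\sigma_r}. \tag{6.1}$$

**THEOREM 6.1 (counterexample).** *For every $\delta>0$ there is a noiseless instance with $m=n=2$, $r=1$ and $\eta=0$, and a point $Z_0$ with $0<\operatorname{dist}(Z_0)<\frac14\sqrt{\sigma_r}$, such that $Z_t=Z_0$ for all $t$. This holds for all $\tau,\lambda,\alpha,\gamma,K$. In particular, (6.1) fails for large $t$.*

Thus no choice of step size or rate can rescue the statement. One must shrink the radius or add a hypothesis, and the next theorem offers both options. Put
$$w_-=\min\Big\{\frac{1-\eta}{4\delta p},4\lambda\Big\},\qquad w_+=\max\Big\{\frac{1+\eta}{4\delta p},4\lambda\Big\},\qquad \Lambda=32w_+\sigma_1 .$$

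**THEOREM 6.2 (linear convergence).** *Let $\mathcal A$ have rank-$2r$ RIP with $\eta\le1/25$. Define $R$ and $\mu$ in either of the following ways.*

**(A)** *With no further assumption on $\mathcal A,\tau,\delta,\lambda$, let*
$$R=\min\Big\{\frac{\sqrt{\sigma_r}}4,\ \sqrt{\frac{\sigma_rw_-}{w_+}},\ \frac{2\tau_-\delta}{\sqrt{\sigma_r}}\Big\},\qquad \mu=\tfrac34w_-\sigma_r .$$

**(B)** *Suppose that*
$$\frac1p\sum_{i=1}^p\rho_\tau(\langle A_i,M\rangle)\ge\frac{\tau_+\|M\|}{3\sqrt p}\qquad\text{whenever }\operatorname{rank}M\le2r. \tag{6.2}$$
*Suppose also that $G\le4\lambda\ell^2\le3G$, where*
$$\ell=\frac{7\sigma_r}{32},\qquad G=\max_{0\le c\le\tau_+}\Big(\frac{c\,\ell}{3\sqrt p}-\delta c^2\Big)>0.$$
*Let $R=\frac14\sqrt{\sigma_r}$ and $\mu=16G/\sigma_r$.*

*In either case, assume $8\zeta\le\mu R^2$ and $a\le\sqrt\mu/(14\Lambda^{3/2})$. If $\operatorname{dist}(Z_0)\le R$, then Algorithm 5.1 satisfies, for all $t\ge0$,*
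$$\operatorname{dist}(Z_t)^2\le\Big(1-\frac{a\mu}2\Big)^t\operatorname{dist}(Z_0)^2+\frac{8\zeta}{\mu}. \tag{6.3}$$

Case (A) gives the original radius when $\delta\ge\sigma_r/(8\tau_-)$ and $w_+\le16w_-$. Case (B) gives it for every $\delta$, and its constant $\mu$ stays bounded away from zero as $\delta\to0$. When $\zeta=0$, the products $U_t^\top V_t$ converge to $X$. We can then also recover the original inequality, for suitable parameters.

**COROLLARY 6.3.** *In case (A) or (B), suppose that $\zeta=0$ and $R=\frac14\sqrt{\sigma_r}$. Fix $\gamma$, and let $\alpha=1/(L+4\lambda)$. For all sufficiently large $L$ there is a $K$, of order $\sqrt L$, such that (6.1) holds from every $Z_0$ with $\operatorname{dist}(Z_0)\le R$.*

This is not acceleration, since the square root is paid for by inner iterations. We add three comments on the hypotheses.

*Gaussian measurements satisfy (6.2).* Let the $A_i$ have independent $N(0,1/p)$ entries, with $p\ge Cr(m+n)$ for a large absolute constant $C$. Rank-$2r$ RIP with $\eta\le1/25$ then holds with probability $1-O(e^{-cp})$ (Candès & Plan, 2011). For $\|M\|=1$, the quantity $p^{-1/2}\sum_i\rho_\tau(\langle A_i,M\rangle)$ has mean $1/\sqrt{2\pi}>1/3$. By symmetrization and contraction, its maximal deviation over unit matrices of rank at most $2r$ has expectation at most $4\sqrt{2r/p}\,(\sqrt m+\sqrt n)$. This deviation is a $p^{-1/2}$-Lipschitz function of the underlying standard Gaussians. Gaussian concentration therefore gives (6.2) with probability $1-O(e^{-cp})$.

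*An error term is necessary.* For $m=n=r=p=1$ and $A_1=1$, the minimizers of (4.1) satisfy $UV=X+\xi$, not $UV=X$.

*Some restriction on $\lambda$ is necessary for (6.1).* In the same scalar problem take $X=\delta=1$, $\tau=\frac12$ and $\epsilon=0$, so that (6.2) holds. By continuity there are $y>0>z$ with $y^2+z^2=\frac1{16}$ and $y+z=-\frac32yz$. At $Z_0=(1+y,1+z)$, the derivative of the data term in the direction $(y,z)$ is
$$\tfrac12(y+z+yz)(y+z+2yz)=-y^2z^2/8<0.$$
For small $\lambda$, an iteration with small effective step therefore increases the distance, and (6.1) fails at $t=1$.

## 7 PROOFS

### 7.1 The Counterexample

Suppose first that $\delta\le10^{-4}$. Let $U^*=V^*=(1,\frac16)$, $X=U^{*\top}V^*$ and $U_0=V_0=(1,0)$. Then
$$0<\operatorname{dist}(Z_0)\le\sqrt2/6<\tfrac14\le\tfrac14\sqrt{\sigma_r}.$$
Let $E_{ij}$ be the matrix units and put $S=(E_{12}+E_{21})/\sqrt2$. Then $X-U_0^\top V_0=(6\sqrt2S+E_{22})/36$. Consider the orthonormal basis
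$$B_1=\frac{10S+E_{22}}{\sqrt{101}},\quad B_2=\frac{10E_{22}-S}{\sqrt{101}},\quad B_3=E_{11},\quad B_4=\frac{E_{12}-E_{21}}{\sqrt2}.$$
List $B_1,B_3,B_4$ and 100 copies of $B_2/10$. For each $B$ in this list, take the two measurement matrices $\pm B/\sqrt2$. The resulting $\mathcal A$ is an exact isometry with $p=206$. Set $b=\mathcal A(X)$.

At $Z_0$, the residuals belonging to $B_3$ and $B_4$ vanish. Those belonging to $B_1/\sqrt2$ and $B_2/(10\sqrt2)$ are
$$\frac{60\sqrt2+1}{36\sqrt{202}}\qquad\text{and}\qquad\frac{10-6\sqrt2}{360\sqrt{202}},$$
and both exceed $10^{-4}$. The difference $\rho_{\delta,\tau}'(y)-\rho_{\delta,\tau}'(-y)$ equals $1$ for $y\ge\delta$ and $0$ for $y=0$. Hence the gradient of the data term with respect to the product $U^\top V$ is
$$\Gamma=-\frac{B_1+10B_2}{\sqrt2\,p}=-\frac{\sqrt{101}}{\sqrt2\,p}E_{22}.$$
The block gradients $V_0\Gamma^\top$ and $U_0\Gamma$ vanish. So does the gradient of the regularizer, because $U_0=V_0$. Thus $Z_t=Z_0$ for all $t$.

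For larger $\delta$, multiply $X$ by $10^4\delta$ and all factors by $\sqrt{10^4\delta}$. This proves Theorem 6.1. ∎

### 7.2 The Key Inequality

Fix $Z$. Rotate $Z^*$ so that $\Delta=Z-Z^*=[\Delta_U\ \Delta_V]$ has norm $d=\operatorname{dist}(Z)$. This changes neither $Q(Z^*)$ nor $F$. Put $W=Q(Z)-Q(Z^*)$, and let $DQ$ denote the derivative of $Q$. Since $Q$ is homogeneous quadratic,
$$W=DQ(Z^*)\Delta+Q(\Delta),\qquad DQ(Z)\Delta=W+Q(\Delta). \tag{7.1}$$

**LEMMA 7.1.** *We have $\|Q(\Delta)\|\le d^2/2$. If $d\le\frac14\sqrt{\sigma_r}$, then $\|W\|\ge\frac78\sqrt{\sigma_r}\,d$.*

*Proof.* Since $\|\Delta_U^\top\Delta_V\|^2=\langle\Delta_U\Delta_U^\top,\Delta_V\Delta_V^\top\rangle$,
$$\|Q(\Delta)\|=\tfrac12\|\Delta_U\Delta_U^\top+\Delta_V\Delta_V^\top\|\le d^2/2.$$
Optimality of the rotation gives $\langle\Delta,\Omega Z^*\rangle=0$ for every skew-symmetric $\Omega$. So $U^*\Delta_U^\top+V^*\Delta_V^\top$ is symmetric, which implies
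$$DQ(Z^*)\Delta=\big(\Delta_U^\top V^*+U^{*\top}\Delta_V,\ \ U^*\Delta_U^\top-\Delta_VV^{*\top}\big).$$
In the squared norm the two cross terms cancel, by cyclicity of the trace. Therefore
$$\|DQ(Z^*)\Delta\|^2=\|\Delta_U^\top V^*\|^2+\|U^{*\top}\Delta_V\|^2+\|U^*\Delta_U^\top\|^2+\|\Delta_VV^{*\top}\|^2 .$$
The first two terms sum to at least $\sigma_rd^2$. Now (7.1) gives $\|W\|\ge\sqrt{\sigma_r}\,d-d^2/2\ge\frac78\sqrt{\sigma_r}\,d$. ∎

Let $\mathcal C=\{(M,N):\operatorname{rank}M\le2r\}$. This cone contains $W$, $Q(\Delta)$ and every value of $DQ$. By Proposition 1 and RIP, $\Psi_0(Y)\le w_+\|Y\|^2$ on $\mathcal C$. Set $\ell=\frac78\sqrt{\sigma_r}R$, which agrees with its value in case (B).

**LEMMA 7.2.** *In cases (A) and (B), every $Y\in\mathcal C$ satisfies*
$$\|Y\|=\ell\ \Rightarrow\ \Psi_0(Y)\ge\mu R^2,\qquad\quad \|Y\|\le R^2/2\ \Rightarrow\ \Psi_0(Y)\le\mu R^2/2 .$$

*Proof.* Write $Y=(M,N)$, and note that $\sqrt{1+\eta}\le1.02$.

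(A) If $\|Y\|=\ell$, then $\|\mathcal A(M)\|_\infty\le1.02\,\ell\le2\tau_-\delta$. On this range $h$ is quadratic, so $\Psi_0(Y)\ge w_-\ell^2\ge\mu R^2$. If $\|Y\|\le R^2/2$, then $\Psi_0(Y)\le w_+R^4/4\le\mu R^2/3$.

(B) For $y\ge0$, let $\varphi(y)=\max_{0\le c\le\tau_+}(cy/\sqrt p-\delta c^2)$. It is nondecreasing, $\varphi(\ell/3)=G=\mu R^2$, and $s^2\varphi(y)\le\varphi(sy)\le s\varphi(y)$ for $0\le s\le1$, as in Proposition 1. For $z=-\mathcal A(M)$ we have
$$H(z)=\max_{v\in[\tau-1,\tau]^p}\frac{\langle v,z\rangle-\delta\|v\|^2}{p},\qquad \varphi(\|M\|/3)\le H(z)\le\varphi(1.02\|M\|).$$
The upper bound follows from Cauchy–Schwarz with $c=\|v\|/\sqrt p$. For the lower bound, take $v_i=c\tau/\tau_+$ if $z_i\ge0$ and $v_i=c(\tau-1)/\tau_+$ otherwise, and apply (6.2) to $-M$.

If $\|Y\|=\ell$, then $\Psi_0(Y)\ge G\|M\|^2/\ell^2+G\|N\|^2/\ell^2=G$. If $\|Y\|\le R^2/2=\ell/7$, then $\Psi_0(Y)\le(\frac{3.06}7+\frac3{49})G<G/2$. ∎

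**LEMMA 7.3.** *If $d\le R$, then*
$$F(Z)\ge\mu d^2-\zeta,\qquad \langle\nabla F(Z),\Delta\rangle\ge F(Z)-\tfrac12\mu d^2-\zeta .$$

*Proof.* By (7.1) and convexity,
$$\langle\nabla F(Z),\Delta\rangle=\langle\nabla\Psi_\xi(W),W+Q(\Delta)\rangle\ge\Psi_\xi(W)-\Psi_\xi(-Q(\Delta)). \tag{7.2}$$
Assume $d>0$, since the case $d=0$ is immediate, and put $s=d/R$. Lemma 7.1 gives $\|W\|\ge s\ell$ and $\|Q(\Delta)\|\le s^2R^2/2$. By (4.2) and Lemma 7.2,
$$\Psi_0(W)\ge s^2\Psi_0\big(\ell W/\|W\|\big)\ge\mu d^2,\qquad \Psi_0(-Q(\Delta))\le s^2\Psi_0\big(-Q(\Delta)/s^2\big)\le\tfrac12\mu d^2.$$
Finally, use $|\Psi_\xi-\Psi_0|\le\zeta$. ∎

### 7.3 Convergence of the Algorithm

Lemma 7.2 and the bound $\Psi_0(Y)\le w_+\|Y\|^2$ give $\mu\le w_+\sigma_r\le\Lambda/32$. Hence the assumptions of Theorem 6.2 imply $\zeta\le\Lambda R^2$ and $a\Lambda\le\frac1{14}\sqrt{\mu/\Lambda}\le\frac1{56}$. The next lemma is a routine smoothness estimate.

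**LEMMA 7.4.** *On the ball $\mathcal B$ of radius $2R$ about $Z^*$, we have $F\le2\Lambda R^2$ and $\|\nabla F\|^2\le\Lambda F$, and $\nabla F$ is $\Lambda$-Lipschitz.*

*Proof.* For every $Z$, Cauchy–Schwarz gives $\|DQ(Z)\|_{\rm op}^2\le2(\|U\|_{\rm op}^2+\|V\|_{\rm op}^2)$. This is at most $2\|Z\|^2$. On $\mathcal B$ it is also at most $2(\sqrt{2\sigma_1}+2R)^2\le8\sigma_1$. Thus $Q$ is $\sqrt{8\sigma_1}$-Lipschitz on $\mathcal B$, and $F\le\zeta+8w_+\sigma_1(2R)^2\le2\Lambda R^2$ there.

For $Y\in\mathcal C$ and $W-W'\in\mathcal C$, Proposition 1, RIP and Cauchy–Schwarz give
$$|\langle\nabla\Psi_\xi(W),Y\rangle|\le2\sqrt{w_+\Psi_\xi(W)}\,\|Y\|,$$
$$|\langle\nabla\Psi_\xi(W)-\nabla\Psi_\xi(W'),Y\rangle|\le2w_+\|W-W'\|\,\|Y\|.$$
The first bound and the chain rule give $\|\nabla F\|^2\le32w_+\sigma_1F$. For $Z,Z'\in\mathcal B$, with corresponding $W,W'$, write
$$\nabla F(Z)-\nabla F(Z')=DQ(Z)^\top\big(\nabla\Psi_\xi(W)-\nabla\Psi_\xi(W')\big)+DQ(Z-Z')^\top\nabla\Psi_\xi(W').$$
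Its norm is at most $\big(16w_+\sigma_1+4R\sqrt{w_+\Lambda}\big)\|Z-Z'\|\le22w_+\sigma_1\|Z-Z'\|$. ∎

*Proof of Theorem 6.2.* Let $Z=Z_t$ satisfy $d\le R$. Write $g=\nabla F(Z)=[g_U\ g_V]$ and $F=F(Z)$. By Lemma 7.4, $2a\|g\|\le2\sqrt2\,a\Lambda R\le R$.

We claim that every inner iterate of this round lies within $2a\|g\|$ of $Z$, and hence in $\mathcal B$. By (5.1), each inner iterate has the form
$$Z-[a_1g_U\ \ a_2g_V]-e,\qquad 0\le a_1,a_2\le a.$$
Each block of $e$ is a nonnegative combination, of total weight at most $a$, of differences between block gradients at earlier inner iterates and at $Z$. If the claim holds for those earlier iterates, then
$$\|e\|\le\sqrt2\,a\Lambda\cdot2a\|g\|\le3a^2\Lambda\|g\|\le a\|g\|.$$
This proves the claim by induction.

At the end of the round $a_1=a_2=a$, so
$$\operatorname{dist}(Z_{t+1})^2\le\|\Delta-ag-e\|^2\le d^2-2a\langle g,\Delta\rangle+a\big(6a\Lambda\|g\|d+4a\|g\|^2\big).$$
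By $\|g\|^2\le\Lambda F$ and the bound on $a$,
$$6a\Lambda\|g\|d\le\tfrac6{14}\sqrt{\mu F}\,d\le\tfrac3{14}(F+\mu d^2),\qquad 4a\|g\|^2\le\tfrac1{14}F.$$
Applying both parts of Lemma 7.3, we obtain
$$\operatorname{dist}(Z_{t+1})^2\le d^2-a\Big(\tfrac{24}{14}F-\tfrac{17}{14}\mu d^2-2\zeta\Big)\le\Big(1-\frac{a\mu}2\Big)d^2+4a\zeta .$$
Since $8\zeta\le\mu R^2$, the right side is at most $R^2$. The estimate can therefore be iterated, which gives (6.3). ∎

*Proof of Corollary 6.3.* The numbers $c_i$ lie between two positive constants that depend only on $\gamma$. Choose the least $K$ with $a\ge4\sqrt{2\lambda\alpha}/\mu$. Then $K$ has order $\alpha^{-1/2}$ and $a=O(\sqrt\alpha)$, so the step condition holds for large $L$. Finally,
$$\sqrt{1-a\mu/2}\le1-a\mu/4\le1-\sqrt{2\lambda\alpha}.\qquad ∎$$

### 7.4 Comparison with Least Squares

The noiseless objective of Tu et al. (2016) corresponds to $\Psi_0(M,N)=\frac12\|\mathcal A(M)\|^2+\frac14\|N\|^2$. Under rank-$2r$ RIP with $\eta\le1/25$, this lies between $\frac14\|Y\|^2$ and $0.52\|Y\|^2$ for $Y=(M,N)\in\mathcal C$. For $d\le\frac14\sqrt{\sigma_r}$, Lemma 7.1, inequality (7.2) and the gradient bound in the proof of Lemma 7.4 give
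$$F\ge\tfrac{49}{256}\sigma_rd^2,\qquad \langle\nabla F,\Delta\rangle\ge F-\tfrac1{100}\sigma_rd^2,\qquad \|\nabla F\|^2\le17\sigma_1F.$$
Expanding the square shows that, for $0<a\le1/(34\sigma_1)$,
$$\operatorname{dist}\big(Z-a\nabla F(Z)\big)^2\le(1-a\sigma_r/4)\,d^2 .$$
In this normalization, their Theorem 3.3 gives the factor $1-\frac4{25}a\sigma_r$ for $a\le2/(187\sigma_1)$, under rank-$6r$ RIP. Their algorithm scales each block's step by the squared norm of its initial factor, whereas we use one common step.

## 8 CONCLUDING REMARKS

RIP alone does not imply the convergence claimed for NsQMF, because the smoothed objective can have spurious stationary points inside the claimed basin. For small steps, noise and bias, linear convergence up to an explicit error does hold, either from a smaller radius or from the original radius under (6.2) with a tuned $\lambda$. We have not treated initialization, large outliers or acceleration, and our step size for the alternating method is probably conservative.

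## References

Bi, Y., Zhang, H., & Lavaei, J. 2022. Local and global linear convergence of general low-rank matrix recovery problems. *AAAI*. arXiv:2104.13348.

Candès, E., Li, X., & Soltanolkotabi, M. 2015. Phase retrieval via Wirtinger flow: theory and algorithms. *IEEE Trans Inf Theory*, **61**(4), 1985–2007.

Candès, E., & Plan, Y. 2011. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans Inf Theory*, **57**(4), 2342–59.

Charisopoulos, V., Chen, Y., Davis, D., Díaz, M., Ding, L., & Drusvyatskiy, D. 2021. Low-rank matrix recovery with composite optimization: good conditioning and rapid convergence. *Found Comput Math*, **21**, 1505–93.

Cui, C., & Xu, G. 2026. Convexity in disguise: a theoretical framework for nonconvex low-rank matrix estimation. arXiv:2605.05446.

Ge, R., Jin, C., & Zheng, Y. 2017. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. *ICML*.

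Li, X., Zhu, Z., So, A. M.-C., & Vidal, R. 2020. Nonconvex robust low-rank matrix recovery. *SIAM J Optim*, **30**(1), 660–86.

Liu, P., Liu, Y., Zhu, R., Kong, L., Jiang, B., & Niu, D. 2023. Optimal smooth approximation for quantile matrix factorization. *SDM*.

Nesterov, Y. 2005. Smooth minimization of non-smooth functions. *Math Program*, **103**(1), 127–52.

Schönemann, P. 1966. A generalized solution of the orthogonal Procrustes problem. *Psychometrika*, **31**(1), 1–10.

Shen, Y., Li, J., Cai, J.-F., & Xia, D. 2022. Computationally efficient and statistically optimal robust low-rank matrix and tensor estimation. arXiv:2203.00953.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M., & Recht, B. 2016. Low-rank solutions of linear matrix equations via Procrustes Flow. *ICML*, 964–73.

Zhang, R. Y., Josz, C., Sojoudi, S., & Lavaei, J. 2018. How much restricted isometry is needed in nonconvex matrix recovery? *NeurIPS*. arXiv:1805.10251.
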